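# A Perron–Frobenius Obstruction to Lagrangian Globalization for the Nonlinear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the Lagrangian globalization (LG) method describes the accumulation points of the primal–dual iterates but leaves open whether any exist. We study this question for $C^2$ data, Jacobians taken from the B-subdifferential, and NCP functions with two smooth branches along each positive semi-axis, a class containing all seven functions of Qi and Yang. The iterates can accumulate at a nondegenerate solution with nonzero multipliers, without reaching it exactly, only if a certain Hessian has an eigenvector in a prescribed cone with eigenvalue in $(0,1]$. For $C^3$ data and an Armijo constant of at most $1/2$, the strict form of this condition guarantees that such iterates exist. We construct a positive definite linear complementarity problem that violates the condition for every symmetric NCP function in the class, every objective $\delta e^Tx$ with $\delta\ne0$, and all penalty and line search parameters. Two further obstructions are proved without strict complementarity.

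**Key words:** NCP function; Lagrangian globalization; Unbounded multipliers; Invariant cone; Strict complementarity condition

## 1. Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$
Throughout, $\psi:\mathbb R^2\to\mathbb R$ is a nonnegative, locally Lipschitz NCP function, so that $\psi(a,b)=0$ exactly when $\min\{a,b\}=0$. With $\Phi_j(x):=\psi(x_j,F_j(x))$, problem (1) becomes $\Phi(x)=0$.

Descent on $\|\Phi\|^2$ may stall at a point that is not a solution. The LG method of Nazareth and Qi [10, 11] was adapted to this situation by Chen, Qi and Yang [4], and later to equations with bounds [14]. It chooses an auxiliary objective $f\in C^1$, typically $f(x)=\delta e^Tx$ with $\delta\neq0$, and a parameter $c\ge0$. It then decreases
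$$P(z):=f(x)+\lambda^T\Phi(x)+\tfrac c2\|\Phi(x)\|^2,\qquad z=(x,\lambda), \tag{2}$$
in both variables. Qi and Yang [12] analyzed the method for general $\psi$, and in particular for
$$\begin{aligned}
\phi_1&=|\phi|, & \phi_2&=\sqrt{(-\phi)_+^2+(-a)_+^2+(-b)_+^2},\\
\phi_3&=\sqrt{\phi^2+\alpha(ab)_+^2}, & \phi_4&=\sqrt{\phi^2+\alpha(ab)_+^4},\\
\phi_5&=\sqrt{\phi^2+\alpha(a_+b_+)^2}, & \phi_6&=\sqrt{\phi_+^2+\alpha(ab)_+^2},\\
\phi_7&=\sqrt{(-a)_+^2+(-b)_+^2+\alpha(ab)_+^2},
\end{aligned}$$
where $\phi=\sqrt{a^2+b^2}-a-b$ and $\alpha>0$. They showed that accumulation points of the iterates yield solutions, under strict complementarity for $\phi_1,\dots,\phi_5$ and without it for $\phi_6,\phi_7$. They asked when the iterates are bounded and whether unbounded multipliers can be avoided.

We show that their theorem cannot be improved to one that guarantees accumulation points, even for strongly monotone linear problems. At nondegenerate solutions the obstruction is an eigenvector condition, which is necessary for convergence and nearly sufficient for the existence of a convergent sequence (Theorems 4.1 and 4.2, under the assumptions given in the abstract). The condition fails for all large $c$. On a problem in four variables it fails for all seven functions, all $c$ and all $\delta\ne0$ (Theorem 6.1). There, every sequence that uses B-subdifferential Jacobians and does not land exactly on the solution has residuals bounded away from zero, and for $\phi_6,\phi_7$ its multipliers diverge.

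Critical points of a Lagrangian are typically saddle points, so the closest general results concern saddle avoidance. Lee et al. [8] treat smooth functions and constant steps. Muşat and Boumal [9] treat smooth functions and a modified Armijo rule, and they explain why the standard rule is not covered. These results exclude convergence from almost every starting point. Our criterion applies to the standard rule and to every starting point. This matters because the LG method starts at a stationary point of $\|\Phi\|^2$, which is not a generic point. The mechanism also differs from the stalling at convex kinks studied in [2], since the kinks of $P$ near a nondegenerate solution are concave. The link between remaining in a cone and positive eigenvalues is known for a fixed linear iteration from Tiwari's work on linear loops [13]. Here the iteration is nonlinear and its steps vary.

Section 2 collects background, and Section 3 describes the algorithm. Section 4 proves the eigenvector criterion. Section 5 gives lower bounds for residuals and multipliers, one of them without strict complementarity. Section 6 verifies the assumptions and presents two examples. Section 7 discusses the scope of the results.

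*Notation:* $\nabla G$ is the transposed Jacobian of $G$, $E$ is an identity matrix with columns $E_j$, $e$ is the vector of ones, and $u_+=\max\{u,0\}$. Norms are Euclidean and vector inequalities are componentwise. The letter $C$ denotes positive constants independent of the iteration index.

## 2. Preliminaries

The B-subdifferential $\partial_B\Phi(x)$ consists of all limits of Jacobians of $\Phi$ at points of differentiability tending to $x$. It is locally bounded and has a closed graph. Its convex hull is Clarke's generalized Jacobian $\partial\Phi(x)$. The function $\psi$ is Clarke regular if its directional derivative at each point is the support function of $\partial\psi$ at that point [5].

We use two standard facts. The first is the Perron–Frobenius theorem for cones [3, Chapter 1], applied in the linear span of the cone. For the second, see [6, Section 7.4].

LEMMA 2.1. *Let $D\ne\{0\}$ be a closed convex cone in $\mathbb R^N$ with $D\cap(-D)=\{0\}$. A nonsingular matrix that maps $D$ into itself has an eigenvector in $D$ with a positive eigenvalue.*

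LEMMA 2.2. *Let $\psi$ be strongly semismooth, let $\nabla F$ be locally Lipschitz, and let $x^*$ solve (1). Then there is $L\ge0$ such that, for $x$ near $x^*$,*
$$\|\Phi(x)-H^T(x-x^*)\|\le L\|x-x^*\|^2\qquad\text{for all }H\in\partial\Phi(x)^T. \tag{3}$$

## 3. Algorithm model

The following is Algorithm 3.1 of [12]. As in the analysis there, the termination test is omitted.

ALGORITHM 3.1.

*Step 0.* Fix $\sigma,\beta\in(0,1)$ and $z^0=(x^0,\lambda^0)$ with $\lambda^0\le0$. Put $k=0$.

*Step 1.* Select $H^k\in\partial\Phi(x^k)^T$. Put $V^k=\nabla f(x^k)+H^k(\lambda^k+c\Phi(x^k))$ and $q^k=-(V^k,\Phi(x^k))$.

*Step 2.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$P(z^k+tq^k)\le P(z^k)-\sigma t\|q^k\|^2. \tag{4}$$

*Step 3.* Put $z^{k+1}=z^k+t_kq^k$, increase $k$ by one, and return to Step 1.

A *run* is an infinite sequence generated in this way. It is a *B-run* if $H^k\in\partial_B\Phi(x^k)^T$ for all large $k$. Since $\Phi\ge0$, the multipliers of a run are nonincreasing. Hence they either converge or satisfy $\|\lambda^k\|\to\infty$.

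Assumptions A1, A2 and A3′ of [12] can be stated together as follows.

ASSUMPTION A. The function $\psi$ is semismooth, Clarke regular, and continuously differentiable wherever it is positive.

LEMMA 3.1 ([12, Corollary 4.1]). *Under Assumption A, every accumulation point $(x^*,\lambda^*)$ of a run satisfies $\Phi(x^*)=0$ and $\nabla f(x^*)+H\lambda^*=0$ for some $H\in\partial\Phi(x^*)^T$.*

The next two lemmas do not need Assumption A.

LEMMA 3.2. *Suppose that a run has an accumulation point $(x^*,\lambda^*)$ and that $x^*$ is an isolated solution. Then the run converges to this point, $P(z^k)\downarrow f(x^*)$, and $\sum t_k\|q^k\|^2<\infty$.*

*Proof.* Monotonicity gives $\lambda^k\to\lambda^*$ and $P(z^k)\downarrow f(x^*)$. Therefore $\sum t_k\|\Phi(x^k)\|$ and $\sum t_k\|q^k\|^2$ are finite, and $\|x^{k+1}-x^k\|\to0$.

Take $r>0$ so small that the shell $S=\{x: r\le\|x-x^*\|\le3r\}$ contains no solution. If $x^k\in S$, then $\|V^k\|\le C\|\Phi(x^k)\|$. Hence
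$$\sum_{k:\,x^k\in S}\|x^{k+1}-x^k\|<\infty.$$
Once the steps are shorter than $r$, each passage from the inner ball to the exterior of $S$ contributes at least $r$ to this sum. So there are finitely many passages. The inner ball is visited infinitely often, and thus $\|x^k-x^*\|\le3r$ eventually. Since $r$ can be arbitrarily small, $x^k\to x^*$. □

Several results below concern B-runs in which no $x^k$ is a solution. The next lemma shows that these are the typical runs. Its argument with preimages of null sets is the one used in [8, 9].

LEMMA 3.3. *Let $f$ be affine, let $F$ be $C^2$, and let $\psi$ be $C^2$ on $\{ab\ne0\}$. Suppose that $Z=\{x:\prod_jx_jF_j(x)=0\}$ is a null set, and fix $\sigma,\beta$. For all but countably many $c$, the run from almost every $z^0$ has $x^k\notin Z$ for all $k$. Such a run is a B-run in which no $x^k$ is a solution.*

*Proof.* For $x\notin Z$, the map $T_t(z)=z-t\nabla P(z)$ is $C^1$, with Jacobian determinant
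$$\det\Big(E-t\sum_j(\lambda_j+c\Phi_j)\nabla^2\Phi_j-t(c+t)\nabla\Phi\nabla\Phi^T\Big).$$
This is a polynomial in $\lambda$. It is nonzero at $\lambda=-c\Phi(x)$ unless $1/(t(c+t))$ is an eigenvalue of $\nabla\Phi(x)\nabla\Phi(x)^T$. As a function of $x$, each ordered eigenvalue has at most countably many level sets of positive measure.

Thus, except for countably many $c$, every $T_{\beta^m}$ is a local diffeomorphism almost everywhere, and its preimages of null sets are null. Now take the preimages of $Z\times\mathbb R^n$ under the countably many finite compositions of these maps. □

## 4. Basic assumptions and the eigenvector criterion

In this section $F$ and $f$ are $C^2$, and $\psi$ satisfies the following assumption.

ASSUMPTION S. Near each point $(a,0)$ with $a>0$, one has $\psi=\max\{\psi^+,\psi^-\}$, where the branches $\psi^\pm$ are $C^2$, vanish for $b=0$, and satisfy $\pm\partial\psi^\pm/\partial b>0$. The same holds near each $(0,b)$ with $b>0$, with the two variables interchanged.

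Let $x^*$ be a solution with $x^*+F(x^*)>0$. Put $G_j=F_j$ if $x_j^*>0$, and $G_j(x)=x_j$ otherwise. We call $x^*$ *nondegenerate* if, in addition, $\nabla G(x^*)$ is nonsingular. Such a solution is isolated.

Near a nondegenerate solution, $\Phi_j=\max\{\Phi_j^+,\Phi_j^-\}$. The functions $\Phi_j^\pm$ are $C^2$, have the sign of $\pm G_j$, and satisfy
$$\nabla\Phi_j^\pm(x^*)=\pm\theta_j^\pm\nabla G_j(x^*),\qquad\theta_j^\pm>0.$$
Each sign vector $s$ selects a smooth map $\Phi^s=(\Phi_j^{s_j})_j\le\Phi$. Let $P^s$ denote (2) with $\Phi^s$ in place of $\Phi$. Near $x^*$, the map $\Phi$ is differentiable exactly where all $G_j$ are nonzero. Therefore every element of $\partial_B\Phi(x)^T$ equals $\nabla\Phi^s(x)$ for some $s$ with $\Phi^s(x)=\Phi(x)$.

We say that $x^*$ has *nonzero multipliers* if
$$y:=\nabla G(x^*)^{-1}\nabla f(x^*)$$
has no zero entry. In this case we fix
$$s=\operatorname{sign}y,\qquad \lambda_j^*=-|y_j|/\theta_j^{s_j},\qquad z^*=(x^*,\lambda^*),$$
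$$J=\nabla\Phi^s(x^*),\qquad W=\nabla^2f(x^*)+\sum_j\lambda_j^*\nabla^2\Phi_j^{s_j}(x^*).$$
None of these quantities depends on $c$, $\sigma$ or $\beta$. We have $\nabla P^s(z^*)=0$, and the Hessian
$$A:=\nabla^2P^s(z^*)=\begin{pmatrix}W+cJJ^T&J\\J^T&0\end{pmatrix}$$
is nonsingular.

CONDITION C. There are $\kappa\in(0,1]$ and $d\ne0$ such that
$$\big(W+(c+\kappa^{-1})JJ^T\big)d=\kappa d,\qquad J^Td\ge0. \tag{5}$$

Equivalently, $A$ has an eigenvector with eigenvalue in $(0,1]$ that lies in the cone
$$\mathcal K=\{(d,\nu)\in\mathbb R^{2n}:J^Td\ge0\}.$$

We first show that a convergent B-run eventually stays in one smooth piece.

PROPOSITION 4.1. *Let $x^*$ be a nondegenerate solution with nonzero multipliers, and let a B-run converge to $(x^*,\bar\lambda)$. Then $\bar\lambda=\lambda^*$ and $\inf_kt_k>0$. Moreover, for large $k$,*
$$\Phi(x^k)=\Phi^s(x^k),\qquad q^k=-\nabla P^s(z^k). \tag{6}$$

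*Proof.* For large $k$, choose $s^k$ with $\Phi^{s^k}(x^k)=\Phi(x^k)$ and $H^k=\nabla\Phi^{s^k}(x^k)$. Put
$$Q_k(z)=f(x)+\lambda^T\Phi^{s^k}(x)+\tfrac c2\|\Phi(x)\|^2.$$
Since $\Phi_j^2=(\Phi_j^+)_+^2+(\Phi_j^-)_+^2$, the gradients of the $Q_k$ have a common Lipschitz constant near $(x^*,\bar\lambda)$. Also $P\le Q_k$ there for $\lambda\le0$, with equality at $z^k$, and $\nabla Q_k(z^k)=-q^k$. The $q^k$ are bounded, so the descent lemma for $Q_k$ shows that (4) holds on an interval $(0,\bar t\,]$ independent of $k$. This is the usual argument for upper-$C^2$ functions; see, for example, [7].

Thus $\inf t_k>0$, and $q^k\to0$ by Lemma 3.2. Any sign vector $s'$ that occurs infinitely often among the $s^k$ therefore satisfies $\nabla f(x^*)+\nabla\Phi^{s'}(x^*)\bar\lambda=0$, that is,
$$y_j=-s_j'\theta_j^{s_j'}\bar\lambda_j\qquad\text{for all }j. \tag{7}$$
Since $\bar\lambda\le0$ and $y_j\ne0$, we obtain $s'=s$ and $\bar\lambda=\lambda^*$. □

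The derivation of (7) does not use nonzero multipliers. If $y_j=0$, it gives $\bar\lambda_j=0$, which forces $\lambda_j^0=0$ and $\Phi_j(x^k)=0$ for every $k\geq0$. So little is lost by excluding this case.

THEOREM 4.1. *Let $F,f$ be $C^2$, let Assumption S hold, and let $x^*$ be a nondegenerate solution with nonzero multipliers. If a B-run has an accumulation point with $x$-part $x^*$, then either $z^k=z^*$ for all large $k$, or Condition C holds.*

*Proof.* By Lemma 3.2 and Proposition 4.1, $h^k:=z^k-z^*\to0$ and (6) holds eventually. If $h^k=0$ at such an index, the run remains at $z^*$. Assume therefore that $h^k\ne0$ for all large $k$. Then
$$q^k=-Ah^k+o(\|h^k\|). \tag{8}$$
Let $D$ be the closed convex cone generated by the accumulation points of $h^k/\|h^k\|$. We have $D\ne\{0\}$ and $\operatorname{dist}(h^k,D)=o(\|h^k\|)$.

*(a) $A^{-1}D\subseteq D$.* Put $g_k=P(z^k)-f(x^*)\ge0$. Since $A$ is nonsingular and $\inf t_k>0$, relations (4), (6) and (8) give, for some $C>1$ and all large $k$,
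$$C^{-1}\|h^k\|^2\le g_k-g_{k+1}\le g_k\le C\|h^k\|^2.$$
Hence $g_{k+1}\le(1-C^{-2})g_k$, and so $\sum_{l\ge k}\|h^l\|=O(\|h^k\|)$. Applying $A^{-1}$ to $h^k=-\sum_{l\ge k}t_lq^l$, we get
$$A^{-1}h^k=\sum_{l\ge k}t_lh^l+o(\|h^k\|).$$
Because $D$ is a closed convex cone, the distance from this sum to $D$ is at most $\sum_{l\ge k}\operatorname{dist}(h^l,D)=o(\|h^k\|)$. Dividing by $\|h^k\|$ and passing to subsequences proves (a).

*(b) $D\subseteq\mathcal K$ and $(E-A)D\subseteq\mathcal K$.* The first inclusion follows from
$$0\le\Phi^s(x^k)=J^T(x^k-x^*)+o(\|h^k\|).$$
For the second, consider the first trial point of the line search,
$$\tilde z=(\tilde x,\tilde\lambda)=z^k+q^k=z^*+(E-A)h^k+o(\|h^k\|).$$
If it is accepted, then $P(\tilde z)=P(z^{k+1})\ge f(x^*)$. If it is rejected, then $P(\tilde z)>P(z^k)-\sigma\|q^k\|^2$. In both cases $P(\tilde z)\ge f(x^*)-C\|h^k\|^2$. On the other hand, $\nabla P^s(z^*)=0$ implies
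$$P(\tilde z)=f(x^*)+\tilde\lambda^T\big(\Phi(\tilde x)-\Phi^s(\tilde x)\big)+O(\|h^k\|^2).$$
Since $\tilde\lambda\to\lambda^*<0$ and $\Phi\ge\Phi^s$, it follows that $\Phi^s(\tilde x)=\Phi(\tilde x)+O(\|h^k\|^2)$. As $\Phi(\tilde x)\geq0$, this gives $J^T(\tilde x-x^*)\ge-o(\|h^k\|)e$, which proves (b).

*(c) $D\cap(-D)=\{0\}$.* This set is a subspace. By (a) it is invariant under $A^{-1}$, and hence under $A$. By (b) and the nonsingularity of $J$, all its elements have the form $(0,\nu)$. The vector $A(0,\nu)=(J\nu,0)$ must have the same form, so $\nu=0$.

Lemma 2.1 now gives $v=(d,\nu)\in D\setminus\{0\}$ and $\kappa>0$ with $Av=\kappa v$. Then $\nu=J^Td/\kappa$, so $d\ne0$ and the equation in (5) holds. By (b), $J^Td\ge0$ and $(1-\kappa)J^Td\ge0$. Since $J^Td\ne0$, we conclude that $\kappa\le1$. □

Apart from boundary cases and one more derivative, the converse holds.

THEOREM 4.2. *In the setting of Theorem 4.1, let $F$, $f$ and the branches of $\psi$ be $C^3$. Suppose that (5) holds with $0<\kappa<1$ and $J^Td>0$. Suppose also that $\beta^m\kappa\ne2(1-\sigma)$ for all integers $m\ge0$, which is automatic for $\sigma\le1/2$. Then some B-run converges to $z^*$ and has $\Phi(x^k)>0$ for all $k$.*

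*Proof.* Put $v=(d,J^Td/\kappa)$, so that $Av=\kappa v$. Let $t$ be the largest $\beta^m$ with $t\kappa<2(1-\sigma)$, and put $\rho=1-t\kappa\in(0,1)$. We use the Lyapunov–Perron construction to find an orbit tangent to $v$. Write
$$h-t\nabla P^s(z^*+h)=Mh+R(h),\qquad M=E-tA.$$
Here $R(0)=0$ and $\|R(h)-R(h')\|\le C\max\{\|h\|,\|h'\|\}\|h-h'\|$ near $0$.

Choose $\omega\in(\rho^2,\rho)$ different from the moduli of the eigenvalues of the symmetric matrix $M$. Let $\Pi_<$ and $\Pi_>$ be the spectral projections for moduli below and above $\omega$. On sequences $u$ of norm $\sup_k\omega^{-k}\|u^k\|\le\varepsilon$, define
$$(\mathcal Tu)^k=\sum_{0\le l<k}M^{k-1-l}\Pi_<R^l-\sum_{l\ge k}M^{k-1-l}\Pi_>R^l,\qquad R^l=R(\varepsilon\rho^lv+u^l),$$
where negative powers are taken on the range of $\Pi_>$. Since $\|R^l\|\le C\varepsilon^2\omega^l$, summing geometric series shows that $\mathcal Tu$ has norm $O(\varepsilon^2)$. In the same way, $\mathcal T$ has Lipschitz constant $O(\varepsilon)$. For small $\varepsilon>0$ it has a fixed point, which satisfies $u^{k+1}=Mu^k+R^k$. Consequently,
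$$z^k:=z^*+\varepsilon\rho^kv+u^k=z^*+\varepsilon\rho^k(v+o(1))$$
satisfies $z^{k+1}=z^k-t\nabla P^s(z^k)$.

Uniformly for $\tau\in[0,1]$,
$$z^k-\tau\nabla P^s(z^k)=z^*+\varepsilon\rho^k\big((1-\tau\kappa)v+o(1)\big).$$
For large $k$ we thus have $\Phi^s>0$ and $\lambda<0$ at all these points, and $P=P^s$ near them. For each fixed $\tau\in(0,1]$, Taylor expansion gives
$$\frac{P(z^k)-P(z^k-\tau\nabla P(z^k))}{\tau\|\nabla P(z^k)\|^2}\longrightarrow1-\frac{\tau\kappa}2.$$
The limit exceeds $\sigma$ for $\tau=t$ and is below $\sigma$ for the finitely many larger trial steps. Hence a tail of $\{z^k\}$ is the required run. □

The following consequences show how restrictive Condition C is.

COROLLARY 4.1. *Let $x^*$ be a nondegenerate solution with nonzero multipliers.*

*(i) Condition C fails if $W+(c+1)JJ^T-E$ is positive definite, and hence for all large $c$. For $n=1$ it holds exactly when $W+(c+1)J^2\le1$.*

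*(ii) Put $\Gamma=\nabla G(x^*)$. Suppose that all $\theta_j^\pm$ equal $1$ and that no eigenvector of $\Gamma^T\Gamma$ has a zero entry. Then there is $\varepsilon>0$ such that, over all $c\ge0$ and all $f(x)=p^Tx$ with $\|p\|\le\varepsilon$, Condition C holds for at most $2n$ of the $2^n$ possible sign vectors $s$.*

*Proof.* (i) Condition C implies $d^T(W+(c+1)JJ^T)d\le\kappa\|d\|^2\le\|d\|^2$. For $n=1$, the function $W+(c+\kappa^{-1})J^2-\kappa$ decreases continuously on $(0,1]$ from $+\infty$.

(ii) Suppose that a sign vector $s$ satisfies Condition C along a sequence $p\to0$, with unit vectors $d$. Then $W\to0$ and $J=\Gamma\operatorname{diag}(s)$. Dividing (5) by $c+\kappa^{-1}\ge1$ shows that any accumulation point $\bar d$ of these vectors is an eigenvector of $\Gamma\Gamma^T$. Thus $\Gamma^T\bar d$ is an eigenvector of $\Gamma^T\Gamma$ with sign vector $s$. The hypothesis makes all eigenvalues simple, so there are only $2n$ unit eigenvectors. □

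## 5. Lower bounds for residuals and multipliers

One might hope that $x^k$ still approaches a solution while the multipliers diverge. The next theorem rules this out for B-runs on nondegenerate problems with a bounded level set.

THEOREM 5.1. *Let $F,f$ be $C^2$ and let Assumption S hold. Suppose that all solutions are nondegenerate and that $\{x:\|\Phi(x)\|\le\eta_0\}$ is bounded for some $\eta_0>0$. Then there is $\eta>0$, depending only on $F$ and $\psi$, with the following properties.*

*(i) Every B-run with unbounded multipliers satisfies $\liminf_k\|\Phi(x^k)\|\ge\sigma\eta$.*

*(ii) Suppose that every solution has nonzero multipliers and violates Condition C. Then every B-run in which no $x^k$ is a solution satisfies $\inf_k\|\Phi(x^k)\|>0$.*

*(iii) In the situation of (ii), suppose also that Assumption A holds, that $f$ is affine, and that either $c>0$ or $\|\Phi(x)\|=O(1+\|x\|^2)$. Then every such run satisfies $\|\lambda^k\|\to\infty$.*

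*Proof.* The solution set is compact and discrete, hence finite. Choose $\eta\in(0,\eta_0]$ so small that the elements of $\partial_B\Phi(x)$ have uniformly bounded inverses on the compact set $\Omega=\{x:\|\Phi(x)\|\le\eta\}$.

(i) For large $k$ we have $\|q^k\|\ge\eta$. Outside $\Omega$ this follows from $\|\Phi(x^k)\|>\eta$, and inside $\Omega$ from $\|V^k\|\ge C^{-1}\|\lambda^k\|-C$. Hence (4) gives
$$P(z^k)-P(z^{k+1})\ge\sigma\eta\|z^{k+1}-z^k\|,$$
and summation yields $P(z^k)\le C-\sigma\eta\|\lambda^k\|$. For $x^k\in\Omega$ we also have
$$P(z^k)\ge\min_\Omega f-\|\lambda^k\|\,\|\Phi(x^k)\|.$$
Thus $\|\Phi(x^k)\|\ge\sigma\eta-C/\|\lambda^k\|$ for all large $k$.

(ii) By (i), we may assume that the multipliers are bounded. If the infimum were zero, the run would have an accumulation point whose $x$-part is a solution. This contradicts Theorem 4.1.

(iii) Suppose that the multipliers are bounded. Then $\sum t_k\|\Phi(x^k)\|<\infty$, so $\sum t_k<\infty$ by (ii). The additional hypotheses give $P(z^0)-P(z^k)\le C(1+\|x^k\|^2)$. By (4) and the Cauchy–Schwarz inequality, for $k>K$,
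$$\|x^k-x^K\|^2\le\frac C\sigma\Big(\sum_{l\ge K}t_l\Big)(1+\|x^k\|^2).$$
Fix $K$ so that the factor in front of $1+\|x^k\|^2$ is below $1/2$. It follows that the run is bounded. Lemma 3.1 now contradicts (ii). □

The obstruction for large $c$ does not depend on strict complementarity. The next theorem allows arbitrary choices $H^k\in\partial\Phi(x^k)^T$ and uses neither Assumption A nor Assumption S.

THEOREM 5.2. *Let $f(x)=p^Tx$, and let $x^*$ be a solution. Suppose that, near $x^*$, inequality (3) holds and, for some $\rho>0$,*
$$\|\Phi(x)\|\ge\rho\|x-x^*\|\qquad\text{whenever }f(x)\ge f(x^*). \tag{9}$$
*Let a run converge to $(x^*,\lambda^*)$ with $\lambda^*<0$, and let $x^k\ne x^*$ for infinitely many $k$. Then $\liminf_k\|V^k\|=0$ and*
$$2L\|\lambda^*\|\ge c\rho^2-\frac1\sigma. \tag{10}$$

*Proof.* Put $w(z)=f(x)-P(z)=-\lambda^T\Phi(x)-\frac c2\|\Phi(x)\|^2$, and write
$$w_k=w(z^k),\qquad g_k=P(z^k)-f(x^*),\qquad r_k=\|x^k-x^*\|.$$
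We have $g_k>0$, because otherwise (4) would make the run eventually constant. Since $\lambda^*<0$ and $\Phi\geq0$, there are $r,\mu>0$ such that
$$w(z)\ge\mu\|\Phi(x)\|\qquad\text{if }\|x-x^*\|\le2r\text{ and }\lambda\le\lambda^*/2.$$
From now on $k$ is large. The identity $w_k+g_k=p^T(x^k-x^*)$ shows that $f(x^k)>f(x^*)$. Hence $r_k>0$, inequality (9) applies at $x^k$, and
$$0<w_k\le\|p\|r_k. \tag{11}$$

We first show that the line search limits the decay of $w_k$. Let $\tau_k$ be the largest $\beta^m$ with $\tau_k\|V^k\|\le r$. Then $t_k\le\tau_k$, since $t_k\|V^k\|\to0$. Also $w(z^k+\tau_kq^k)\ge0$. If $t_k<\tau_k$, the acceptance of $t_k$ and the rejection of $\tau_k$ give
$$\frac{w_k-w_{k+1}}{t_k}\le p^TV^k-\sigma\|q^k\|^2<\frac{w_k-w(z^k+\tau_kq^k)}{\tau_k}\le\frac{w_k}{\tau_k}.$$
If $t_k=\tau_k$, the first term is still at most the last, because $w_{k+1}\ge0$. By the definition of $\tau_k$, therefore,
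$$w_k-w_{k+1}\le t_k\Big(1+\frac{\|V^k\|}{\beta r}\Big)w_k. \tag{12}$$
If $\liminf\|V^k\|>0$, then $\sum t_k\|V^k\|^2<\infty$ implies $\sum t_k(1+\|V^k\|)<\infty$. In that case (12) keeps $w_k$ away from zero, contrary to (11). This proves the first assertion.

For (10), we may assume that $c\rho^2/2-L\|\lambda^*\|$ is positive. Let $\omega$ be any smaller positive number. By (3) and (9),
$$(V^k)^T(x^k-x^*)\ge g_k+\tfrac c2\|\Phi(x^k)\|^2-L\|\lambda^k+c\Phi(x^k)\|r_k^2\ge g_k+\omega r_k^2.$$
Thus $\|V^k\|\ge2\sqrt{\omega g_k}$. As in the Łojasiewicz length estimate [1], we obtain
$$\sqrt{g_k}-\sqrt{g_{k+1}}\ge\frac{\sigma t_k\|V^k\|^2}{2\sqrt{g_k}}\ge\sigma\sqrt\omega\,t_k\|V^k\|\ge2\sigma\omega\,t_k\sqrt{g_k},$$
and hence
$$r_k\le\sum_{l\ge k}t_l\|V^l\|\le\frac{\sqrt{g_k}}{\sigma\sqrt\omega},\qquad\sum_{l\ge k}t_l\sqrt{g_l}\le\frac{\sqrt{g_k}}{2\sigma\omega}. \tag{13}$$
By (11) and (13), the number $\Theta=\sup_{k\ge K}w_k/\sqrt{g_k}$ is positive and finite for large $K$. Summing (12) and using (13), we get
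$$w_k\le\Theta\sqrt{g_k}\Big(\frac1{2\sigma\omega}+\frac{\sqrt{g_K}}{\beta r\sigma\sqrt\omega}\Big)\qquad(k\ge K).$$
By the definition of $\Theta$, the expression in parentheses is at least $1$. Letting $K\to\infty$ gives $\omega\le1/(2\sigma)$, and (10) follows. □

COROLLARY 5.1. *Let $f(x)=p^Tx$, let the hypotheses of Lemma 2.2 hold, and let all elements of $\partial_B\Phi(x^*)$ be nonsingular. There is $c_0$, independent of $z^0$ and $\beta$, with the following property. If $c>c_0$ and a B-run with $\lambda^0<0$ has an accumulation point with $x$-part $x^*$, then $x^k=x^*$ for all large $k$.*

*Proof.* Near $x^*$, the elements of $\partial_B\Phi(x)$ have uniformly bounded inverses. So (3) gives $\|\Phi(x)\|\ge\rho\|x-x^*\|$ for some $\rho>0$. By Lemma 3.2, the run converges to some $(x^*,\lambda^*)$, and $\lambda^*\le\lambda^0<0$. If $x^k\ne x^*$ infinitely often, Theorem 5.2 gives (10) and $p+H\lambda^*=0$ for some $H\in\partial_B\Phi(x^*)^T$. Thus we may take
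$$c_0=\rho^{-2}\Big(\sigma^{-1}+2L\max_{H\in\partial_B\Phi(x^*)^T}\|H^{-1}p\|\Big).\qquad\square$$

## 6. Verification of assumptions and two examples

PROPOSITION 6.1. *Each of $\phi_1,\dots,\phi_7$ is symmetric in $(a,b)$, is analytic on $\{ab\ne0\}$, and satisfies Assumption S with analytic branches. For each of them, $\|\Phi\|$ has bounded level sets when $F$ is affine with a positive definite matrix. The functions $\phi_6,\phi_7$ satisfy Assumption A and grow at most quadratically.*

*Proof.* Symmetry, analyticity and growth are clear from the formulas. Near $(a,0)$ with $a>0$, write $\phi=-b\chi$, where $\chi=1-b/(\sqrt{a^2+b^2}+a)>0$. We may take $\psi^-=-b$ for $\phi_2,\phi_7$, and $\psi^-=-b\chi$ for the other five functions. The other branch is
$$\psi^+=\begin{cases}b\chi&\text{for }\phi_1,\phi_2,\\ b\sqrt{\chi^2+\alpha a^2}&\text{for }\phi_3,\phi_5,\\ b\sqrt{\chi^2+\alpha a^4b^2}&\text{for }\phi_4,\\ \sqrt\alpha\,ab&\text{for }\phi_6,\phi_7.\end{cases}$$
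This proves Assumption S. It also shows that $\theta_j^\pm=1$ for $\phi_1,\phi_2,\phi_4$, as required in Corollary 4.1(ii).

Put $m=\min\{a,b\}$. If $m\le0$, then $\phi_i\ge-m$. If $m>0$, then $\phi_i\ge(2-\sqrt2)m$ for $i\le5$, and $\phi_i\ge\sqrt\alpha\,m^2$ for $i=6,7$. On a level set of $\|\Phi\|$, all $\min\{x_j,F_j(x)\}$ are therefore bounded, so $x^TF(x)\le C(1+\|x\|)$. Positive definiteness then bounds $x$.

Assumption A for $\phi_6,\phi_7$ is in [12, Sections 6 and 7]. Their Clarke regularity can also be seen directly, since each is a convex function of $(a,b,ab)$. □

Our first example is
$$F(x)=\frac12\begin{pmatrix}9&2&-2&1\\2&5&-1&0\\-2&-1&1&0\\1&0&0&1\end{pmatrix}x+\frac12\begin{pmatrix}3\\3\\-1\\-1\end{pmatrix}. \tag{14}$$

THEOREM 6.1. *The matrix in (14) is symmetric positive definite, and the unique solution $x^*=(0,0,1,1)^T$ is nondegenerate. Let $f(x)=\delta e^Tx$, and let $\delta\ne0$, $c\ge0$ and $\sigma,\beta\in(0,1)$ be arbitrary. Consider any B-run in which no $x^k$ equals $x^*$.*

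*(i) For every symmetric $\psi$ satisfying Assumption S, Condition C fails, and the run has no accumulation point with $x$-part $x^*$.*

*(ii) For $\psi=\phi_1,\dots,\phi_7$, one has $\inf_k\|\Phi(x^k)\|>0$.*

*(iii) For $\psi=\phi_6,\phi_7$, one has $\|\lambda^k\|\to\infty$ and $\liminf_k\|\Phi(x^k)\|\ge\sigma\eta$, where $\eta>0$ depends only on $\psi$.*

*Proof.* Substitute $x=x^*+Xu$, and put
$$X=\begin{pmatrix}1&0&0&0\\0&1&0&0\\2&1&2&0\\-1&0&0&2\end{pmatrix},\qquad N=\begin{pmatrix}2&0&-2&1\\0&2&-1&0\\2&1&2&0\\-1&0&0&2\end{pmatrix}.$$
Direct multiplication gives
$$(x_1,x_2,F_3,F_4)^T=u,\qquad(F_1,F_2,x_3,x_4)^T=e+Nu,$$
$$N+N^T=4E,\qquad X^Te=2e.$$
Hence $(x-x^*)^T(F(x)-F(x^*))=u^TNu=2\|u\|^2$, which proves positive definiteness and uniqueness. Moreover, $G(x)=u$, so $x^*$ is nondegenerate and $y=X^T\nabla f=2\delta e$. In particular, the multipliers are nonzero and all signs $s_j$ are equal.

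By symmetry, $\Phi_j(x)=\psi(1+(Nu)_j,u_j)$ for all $j$. The branch selected by the sign of $\delta$ vanishes on the axis, so its value at $(1+a,b)$ is
$$\theta b+\gamma_1ab+\gamma_2b^2+o(a^2+b^2),\qquad\theta\ne0.$$
Thus $\lambda_j^*=-2\delta/\theta$ for all $j$, and $J^TX=\theta E$. The quadratic part of $\sum_j\Phi_j^{s_j}$ is
$$\gamma_1u^TNu+\gamma_2\|u\|^2=(2\gamma_1+\gamma_2)\|u\|^2.$$
Consequently $X^TWX$ is a multiple of $E$, whatever $\psi$ is.

Suppose that (5) holds. Write $d=Xu$ and multiply by $X^T$. Then $u$ is an eigenvector of
$$X^TX=\begin{pmatrix}6&2&4&-2\\2&2&2&0\\4&2&4&0\\-2&0&0&4\end{pmatrix},$$
and $\theta u\ge0$. After changing the sign of $u$ if necessary, $u\ge0$. Let $\omega$ be the eigenvalue. The last two rows read
$$4u_1+2u_2=(\omega-4)u_3,\qquad-2u_1=(\omega-4)u_4.$$
If $u_1>0$, they give both $\omega>4$ and $\omega<4$. So $u_1=0$. The first row becomes $u_4=u_2+2u_3$, and hence $u_4>0$. The fourth row now gives $\omega=4$, the third gives $u_2=0$, and the second gives $u_3=0$. Then $u_4=0$, a contradiction.

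Thus Condition C fails, and (i) follows from Theorem 4.1. Parts (ii) and (iii) follow from Theorem 5.1 and Proposition 6.1. □

For each of the seven functions and fixed $\delta,\sigma,\beta$, Lemma 3.3 shows that Theorem 6.1 covers the run from almost every starting point, except for countably many $c$.

Part (i) depends only on $F$ near $x^*$. It therefore remains true if $F$ is modified elsewhere to create stationary points of $\|\Phi\|^2$ that are not solutions. For fixed $\psi,c,\delta$, it also survives small $C^2$ perturbations of $F$, with $x^*$ replaced by the nearby solution. Indeed, $A$ and $J$ vary continuously, and Condition C is preserved under limits in which $A$ stays nonsingular.

The second example concerns the functions for which Qi and Yang removed strict complementarity. Here there are no exceptional runs.

THEOREM 6.2. *Let $F(x)=(x_1,\ x_2,\ \tfrac32x_2+x_3-1)^T$ and $f(x)=\delta e^Tx$ with $\delta\ne0$. This problem is strongly monotone. For every $\psi$ satisfying Assumption A and all $c,\sigma,\beta$, every run satisfies $\|z^k\|\to\infty$.*

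*Proof.* The symmetric part of $\nabla F$ is positive definite, and the unique solution is $x^*=(0,0,1)^T$, with $F(x^*)=0$. By Lemma 3.1, an accumulation point would give $\lambda\le0$ and $H\in\partial\Phi(x^*)^T$ with $\delta e+H\lambda=0$. By the chain rule, the columns of $H$ are
$$H_j=\xi_jE_j+\zeta_j\nabla F_j,\qquad(\xi_j,\zeta_j)\in\partial\psi(x_j^*,0).$$
The function $\psi$ is Clarke regular and vanishes on both nonnegative semi-axes. Hence $\xi_j,\zeta_j\le0$ for $j=1,2$, and $\xi_3=0$. It follows that
$$H\lambda=\big(\pi_1,\ \pi_2+\tfrac32\pi_3,\ \pi_3\big)^T\qquad\text{with }\pi_1,\pi_2\ge0.$$
The equation $H\lambda=-\delta e$ gives $\pi_1=-\delta$ and $\pi_2=\delta/2$, which is impossible for $\delta\ne0$. So the run has no accumulation point. □

## 7. Final remarks

For Algorithm 3.1 with the objective $\delta e^Tx$, linearity, strong monotonicity and nondegeneracy together do not ensure bounded iterates. On problem (14), with $\phi_6$ or $\phi_7$, no choice of parameters or starting point keeps the multipliers of a B-run bounded unless an iterate lands exactly on the solution.

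Rescaling the steps does not remove this obstruction. Apart from the lower bound on the steps, the proof of Theorem 4.1 uses the details of the line search only to obtain $\kappa\le1$, and example (14) excludes every $\kappa>0$. Theorem 6.1(i) therefore holds for any steps that satisfy (4) and remain in a compact subinterval of $(0,\infty)$.

Our results concern infinite runs. The practical stopping test $\|\Phi(x^k)\|\le\gamma\|\Phi(x^0)\|$ may still be met during a transient phase. In the situation of Theorem 5.1(ii), however, each run fails the test at every iteration once $\gamma>0$ is small enough.

We have not settled the boundary cases between Theorems 4.1 and 4.2. We also leave open whether the starting points of convergent runs form a null set when Condition C holds.
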